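\documentclass[11pt,twoside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{lmodern,amssymb,amsfonts,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Meyer inequalities for the carr\'e du champ with multiplicative term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, on a complete weighted manifold, the curvature condition $\Gamma_2^W\geq\rho\Gamma^W$ of Roberto and Zegarlinski, where $\Gamma^W(f)=|\nabla f|^2+W^2f^2$ and $W^2$ is smooth, makes the $\LL_p$ norms of $\sqrt{\Gamma^W(f)}$ and $(W^2-L)^{1/2}f$ equivalent for all $1<p<\infty$, up to a term $\sqrt{|\rho|}\,\|f\|_p$ if $\rho<0$. The constants depend only on $p$, and the Ricci curvature need not be bounded below. The method also yields a form of Bakry's theorem, with a multiplicative term, on every complete Riemannian manifold. When the negative part of the Ricci curvature is at most a multiple of a Hardy weight $\sigma^{-2}$, with $\sigma$ Lipschitz, it bounds the usual Riesz transform in an explicit range of $p$ whose upper endpoint is optimal.
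\end{abstract}

\maketitle

Our purpose is to show that the $\Gamma_2$ calculus with a term of order zero, introduced by Roberto and Zegarlinski \cite{RZ}, controls Riesz transforms just as the classical one does. The term of order zero can pay for negative curvature, so that we obtain dimension free inequalities for diffusions whose curvature is not bounded below (Theorem \ref{th:main}). The proof has two consequences for the Laplacian itself: a version of Bakry's theorem, with a multiplicative term, on an arbitrary complete manifold (Corollary \ref{cor:all}), and a criterion, based on Hardy's inequality, for removing that term (Theorem \ref{th:hardy}).

We work on a complete connected Riemannian manifold $M$ of dimension $n$, without boundary, with a smooth function $U$ and the measure $\mu=e^{-U}d\mathrm{vol}$, finite or not. The case of a probability measure on $\R^n$ is the one considered in \cite{RZ}. The operator $L=\Delta-\nabla U\cdot\nabla$ generates a symmetric sub-Markov semi-group $(Q_t)_{t\geq0}$, and its curvature is $\Ric_U:=\Ric+\Hess\, U$. We write $\|\cdot\|_p$ for the norm of $\LL_p(\mu)$ and $\langle\cdot,\cdot\rangle$ for the scalar product of $\LL_2(\mu)$. Throughout, $1<p<\infty$, $p'=p/(p-1)$, $p^*=\max(p,p')$ and $\rho_-=\max(-\rho,0)$. The letter $C_p$ denotes a constant that depends \emph{only} on $p$ and may change from line to line.

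Extending Meyer's inequalities for the Gaussian measure \cite{meyer}, Bakry \cite{bakry} proved that the condition $\Ric_U\geq\rho$ of \cite{BE} implies, for $f\in C_c^\infty(M)$,
\begin{equation}\label{eq:bakry}
\|\nabla f\|_p\leq C_p\left(\|(-L)^{1/2}f\|_p+\sqrt{\rho_-}\,\|f\|_p\right),
\end{equation}
as well as the same inequality with $\nabla f$ and $(-L)^{1/2}f$ exchanged.

Now let $W\colon M\to\R_+$ be such that $W^2$ is smooth. As in \cite{RZ}, put $\Gamma^W(f,g):=\nabla f\cdot\nabla g+W^2fg$, $\Gamma^W(f):=\Gamma^W(f,f)$ and $\Gamma_2^W(f):=\frac12L\Gamma^W(f)-\Gamma^W(f,Lf)$. By Bochner's formula,
\begin{equation}\label{eq:g2}
\Gamma_2^W(f)=|\Hess f|^2+\Ric_U(\nabla f,\nabla f)+W^2|\nabla f|^2+2f\,\nabla W^2\cdot\nabla f+\tfrac12f^2LW^2 .
\end{equation}
Roberto and Zegarlinski relate the pointwise condition $\Gamma_2^W\geq\rho\Gamma^W$ to the commutation $\Gamma^W(Q_tf)\leq e^{-2\rho t}Q_t\Gamma^W(f)$. Choosing $f$ with $f(x)=0$ and $\Hess f(x)=0$, one sees that their condition implies
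\begin{equation}\label{eq:ric}
\Ric_U\geq\rho-W^2 ,
\end{equation}
but it does not imply any constant lower bound on $\Ric_U$.

For a continuous function $V\geq0$, we denote by $V-L$ the Friedrichs extension of this operator from $C_c^\infty(M)$. There are three natural Sobolev norms of order one attached to it:
\begin{gather*}
N_1^V(f):=\left\|\sqrt{|\nabla f|^2+Vf^2}\right\|_p,\qquad
N_2^V(f):=\|(V-L)^{1/2}f\|_p,\\
N_3^V(f):=\|(-L)^{1/2}f\|_p+\|\sqrt Vf\|_p .
\end{gather*}

\noindent Here is the counterpart of Bakry's theorem for $\Gamma^W$.

\begin{theorem}\label{th:main}
Let $\rho\in\R$ and suppose that $\Gamma_2^W(f)\geq\rho\Gamma^W(f)$ for all smooth $f$. Then, for all $1<p<\infty$, $i,j\in\{1,2,3\}$ and $f\in C_c^\infty(M)$,
$$
N_i^{W^2}(f)\leq C_p\left(N_j^{W^2}(f)+\sqrt{\rho_-}\,\|f\|_p\right).
$$
In particular, if $\rho\geq0$,
$$
C_p^{-1}\|(W^2-L)^{1/2}f\|_p\leq\left\|\sqrt{\Gamma^W(f)}\right\|_p\leq C_p\|(W^2-L)^{1/2}f\|_p .
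$$
\end{theorem}

\begin{remark}
For $W\equiv0$ this is Bakry's theorem. The closest result with a potential that we know of is due to Miyokawa and Shigekawa \cite{MS}. They compare $N_1^V$ and $N_2^V$ when the curvature is bounded below, $V$ is uniformly positive, and $\nabla V/V$ and $\Delta V/V$ are bounded. For the Lebesgue measure on $\R^n$, the bound $N_1^V\leq C_pN_2^V$ holds for every $V$ if $p\leq2$, and may fail if $p>2$, see \cite{dziubanski}. Potentials in reverse H\"older classes are treated in \cite{shen,ABA}.

Without potential, unbounded negative curvature has been allowed under integrability conditions combined with heat kernel bounds, see \textit{e.g.}\ \cite{li,CMO,devyver}. Recently Chen, Duong, Li and Yan \cite{CDLY} obtained dimension free bounds for $p>2$ from a commutation $|\nabla Q_tf|^2\leq CQ_t|\nabla f|^2$ with no term of order zero. In the situation of Theorem \ref{th:main} the Riesz transform of $L$ itself may be unbounded, as the next example shows.
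\end{remark}

\begin{example}
Take $\chi\in C_c^\infty(-1,1)$ with $0\leq\chi\leq1$ and $\chi=1$ on $[-\frac12,\frac12]$. On $M=\R$, set
$$
U(x)=c+\sqrt{1+x^2}+\sum_{k\geq100}\log(1/\delta_k)\,\chi\Big(\frac{x-k}{\delta_k}\Big),\qquad\delta_k=k^{-1/2},
$$
where $c$ makes $\mu$ a probability measure. Then $U'^2+|U''|\leq C(1+x^2)$. Let $W^2=V=A(1+x^2)$, with $A$ so large that $U''\geq-V/2$. By \eqref{eq:g2},
$$
\Gamma_2^W(f)\geq\Big(\frac{LV}2-\frac{2V'^2}{V}\Big)f^2\geq-C'\,\Gamma^W(f),
$$
and Theorem \ref{th:main} applies. Consider however $f_k(x)=\chi(2(x-k))\int_k^xe^{U(s)-k}ds$. The integral is annihilated by $L$ and is bounded, uniformly in $k$, on the support of $f_k$. Hence $\|f_k\|_p^p+\|Lf_k\|_p^p=O(e^{-k})$, while $\|f_k'\|_p^p$ is at least of order $\delta_k^{2-p}e^{-k}$. Since $\|(-L)^{1/2}f\|_p\leq2(\|f\|_p+\|Lf\|_p)$ by \eqref{eq:sqrt} below, no inequality of the form \eqref{eq:bakry} holds for any $p>2$.

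The weight $W$ may also vanish on a large set, even when $\rho=0$. Take $U(x)=e^{-x}-4x$ and $W^2=V$ smooth, convex and zero on $\R_-$, with $V'\leq\frac12$ and $V(1)\geq\frac14$. Then $LV\geq4V'$ and $2(U''+V)\geq V'$, so that $\Gamma_2^W\geq0$.
\end{example}

The proof of Theorem \ref{th:main} goes as follows. We solve the eikonal equation $\Gamma^W(r)=1$, after adding a constant to $W^2$, and show that the curvature condition gives an upper bound on $Lr$. This bound makes a smooth weight $Z$, comparable to $1/r$, satisfy a commutation for $\sqrt{\Gamma^Z}$, from which we get Meyer's inequalities for $Z$. Finally we come back from $Z$ to $W$ by using the powers of $r$ in Schur's test.

Let us first record some standard facts. For $H=V-L$ and $f\in C_c^\infty(M)$,
\begin{equation}\label{eq:sqrt}
H^{1/2}f=\frac1{2\sqrt\pi}\int_0^\infty(f-e^{-tH}f)\,t^{-3/2}dt .
\end{equation}
As $e^{-tH}$ is a contraction of $\LL_p(\mu)$, this gives the case $i=2$ of
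\begin{equation}\label{eq:shift}
|N_i^{V+\lambda}(f)-N_i^V(f)|\leq\sqrt\lambda\,\|f\|_p,\qquad\lambda\geq0,\ i=1,2,3,
\end{equation}
the other two cases being obvious. For locally Lipschitz functions, inequalities involving $L$ are meant in the sense of distributions. If $L\phi\leq g$ with $g$ locally bounded, and $\theta$ is smooth and non-decreasing, then $L\theta(\phi)\leq\theta'(\phi)g+\theta''(\phi)|\nabla\phi|^2$. When $\inf V>0$, we extend $H^{-1}$ to non-negative measurable functions by monotone convergence. It is the increasing limit of the Dirichlet Green operators of an exhaustion of $M$, so that, by the maximum principle,
\begin{equation}\label{eq:comp}
\phi\geq0\ \text{ and }\ (V-L)\phi\geq g\geq0\qquad\Longrightarrow\qquad H^{-1}g\leq\phi .
\end{equation}
Last, any ball of $M$ is isometric to an open subset of a closed manifold (double a larger smooth domain), to which $U$ and $W^2$ can be smoothly extended from that ball.

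\bigskip

The next proposition and \eqref{eq:ric} are all that we use of the curvature condition.

\begin{proposition}\label{prop:r}
Suppose that $\Gamma_2^W\geq\rho\Gamma^W$. Let $\kappa>2\rho_-$ and $V:=W^2+\kappa$. Then there exists a $1$-Lipschitz function $r\colon M\to(0,\infty)$ such that
$$
|\nabla r|^2+Vr^2=1\qquad\text{and}\qquad Lr\leq\kappa r ,
$$
the equation being satisfied both in the viscosity sense and almost everywhere.
\end{proposition}

\begin{proof}
We use vanishing viscosity, as in the classical one-sided estimates for Hamilton-Jacobi equations \cite{lions}. Since nothing is known about $L$ at infinity, we reach the stationary equation through an evolution, which has finite speed of propagation.

Write $\widetilde\Gamma$ and $\widetilde\Gamma_2$ for the operators associated to the weight $\sqrt V$. By \eqref{eq:g2}, $\widetilde\Gamma_2(f)=\Gamma_2^W(f)+\kappa|\nabla f|^2$, whence $2\widetilde\Gamma_2\geq-\kappa\widetilde\Gamma$. Fix $o\in M$ and $k\geq1$. View the ball $B_k=B(o,k)$ as a subset of a closed manifold $M_k$, and extend $U$ and $V$, keeping $V\geq\kappa$. By \eqref{eq:g2} and compactness, $2\widetilde\Gamma_2\geq-K\widetilde\Gamma$ on $M_k$ for some $K\geq\kappa$. For $\varepsilon>0$, solve on $M_k$
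$$
\partial_t\phi=\varepsilon L\phi+1-\widetilde\Gamma(\phi),\qquad\phi(0,\cdot)=0 .
$$
The substitution $e^{-\phi/\varepsilon}$ removes the gradient term, and the constants $0$ and $\kappa^{-1/2}$ are a subsolution and a supersolution. So there is a global smooth solution, and $0\leq\phi\leq\kappa^{-1/2}$. The linearized operator
$$
\mathcal P:=\partial_t-\varepsilon L+2\nabla\phi\cdot\nabla+2V\phi
$$
obeys the maximum principle, and
$$
\mathcal P(\partial_t\phi)=0,\qquad\mathcal P\phi=1+\widetilde\Gamma(\phi),\qquad\mathcal P(L\phi)=-2\widetilde\Gamma_2(\phi).
$$
The first identity gives $0\leq\partial_t\phi\leq1$. The other two give $\mathcal P(L\phi-K\phi)\leq0$, so that $L\phi\leq K\phi$. Going back to the equation, we get $\widetilde\Gamma(\phi)\leq1+\varepsilon K\kappa^{-1/2}\leq4$ for small $\varepsilon$. Therefore $|\nabla\phi|\leq2$ and
$$
\mathcal P(L\phi-\kappa\phi)\leq4K\,\mathbf 1_{M_k\setminus B_k}.
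$$

Let $\eta_0$ be equal to $d(o,\cdot)-k$ on $B_k$ and to $0$ elsewhere on $M_k$. Choose $\eta$ smooth with $\eta_0\leq\eta\leq\eta_0+1$ and $|\nabla\eta|\leq2$. For $\lambda\geq8K$, the function $w=e^{\lambda(\eta+9t)}$ satisfies
$$
\mathcal Pw\geq\left(\lambda-\varepsilon\lambda L\eta-4\varepsilon\lambda^2\right)w\geq\frac\lambda2w\geq4K\,\mathbf 1_{M_k\setminus B_k}
$$
once $\varepsilon$ is small enough, and then $L\phi-\kappa\phi\leq w$. By Ascoli's theorem and the stability of viscosity solutions \cite{CIL}, along a sequence $\varepsilon\to0$ the functions $\phi$ converge locally uniformly to a viscosity solution $\phi^k$ of $\partial_t\phi+\widetilde\Gamma(\phi)=1$. Letting then $\lambda\to\infty$, we find that
$$
L\phi^k(t,\cdot)\leq\kappa\phi^k(t,\cdot)\qquad\text{on }B(o,k-1-9t).
$$

The bounds on $\phi$, $\partial_t\phi$ and $\nabla\phi$ do not depend on $k$. A subsequence of $(\phi^k)$ therefore converges to a viscosity solution $\phi^\infty$ on $(0,\infty)\times M$, which is bounded, Lipschitz, non-decreasing in time, and such that $L\phi^\infty\leq\kappa\phi^\infty$ at every time. As $s\to\infty$, $\phi^\infty(s+\cdot,\cdot)$ converges locally uniformly to a function $r\geq0$ of the space variable only. Thus $Lr\leq\kappa r$, and $r$ is a Lipschitz viscosity solution of $|\nabla r|^2+Vr^2=1$. The equation then holds at every point of differentiability, and $r$ is $1$-Lipschitz. At a zero of $r$ the test function $0$ would touch $r$ from below, giving $0\geq1$. Hence $r>0$.
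\end{proof}

For a probability measure, it is observed in \cite{RZ} that $\rho>0$ is possible only if $W\equiv0$ or $\int W^2d\mu=\infty$. Proposition \ref{prop:r} rules out the second alternative and also settles the case $\rho=0$.

\begin{corollary}
Suppose that $\mu(M)<\infty$ and $\Gamma_2^W\geq\rho\Gamma^W$. If $\rho=0$ then $W$ is constant, and if $\rho>0$ then $W\equiv0$.
\end{corollary}

\begin{proof}
Let $\rho\geq0$ and $W(x_0)>0$. The functions given by Proposition \ref{prop:r} are $1$-Lipschitz and at most $1/W(x_0)$ at $x_0$. Along a sequence $\kappa\to0$ they converge to a viscosity solution $r$ of $\Gamma^W(r)=1$, positive as above, with $Lr\leq0$. Testing against $\chi^2/r$ gives $\int\chi^2|\nabla\log r|^2d\mu\leq4\int|\nabla\chi|^2d\mu$ for all $\chi\in C_c^\infty(M)$. As $M$ is complete and $\mu$ is finite, $r$ is constant, and so is $W=1/r$. Then $0=\Gamma_2^W(1)\geq\rho W^2$ forces $\rho=0$.
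\end{proof}

\bigskip

We now isolate the properties of $r$ that compensate for negative curvature. Call a function $h\colon M\to(0,\infty)$ \emph{admissible} if it is $1$-Lipschitz and
$$
Lh\leq\frac1h,\qquad\Ric_U\geq-\frac1{h^2}.
$$
For $\lambda>0$, the map $s\mapsto(s^{-2}+\lambda)^{-1/2}$ is increasing, concave, $1$-Lipschitz and at most $s$. Therefore $(h^{-2}+\lambda)^{-1/2}$ is bounded and admissible whenever $h$ is admissible.

\begin{proposition}\label{prop:Z}
Let $h$ be bounded and admissible. There exists a smooth function $Z$, with $3/h\leq Z\leq12/h$, such that $S:=Z^2-L$ has the following properties.

\noindent $(i)$ The operator $Z^2S^{-1}$ has norm at most $2$ on $\LL_p(\mu)$.

\noindent $(ii)$ For $f\in C_c^\infty(M)$ and $t\geq0$,
$$
\sqrt{\Gamma^Z(e^{-tS}f)}\leq Q_t\sqrt{\Gamma^Z(f)} .
$$
\noindent $(iii)$ For $g\in\LL_2(\mu)\cap\LL_p(\mu)$,
$$
\left\|\sqrt{\Gamma^Z(S^{-1/2}g)}\right\|_p\leq192\,(p^*-1)\|g\|_p .
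$$
\end{proposition}

The proof of $(iii)$ follows Bakry's scheme, in the bilinear form of Carbonaro and Dragi\v cevi\'c \cite{CD}. We use a harmonic majorant in place of their Bellman function.

\begin{proof}
We begin by constructing a smooth admissible $\ell$ with $h/4\leq\ell\leq h$. Since $M$ is complete, it carries a locally finite smooth partition of unity $(\chi_j)$, with compact supports, such that $\sum_j|\nabla\chi_j|\leq1/(12\sup h)$. Fix $j$, and take $\psi\in C_c^\infty(M)$, non-negative and equal to $1$ near the support of $\chi_j$. We have
$$
|\nabla(\psi h)|\leq\psi+h|\nabla\psi|,\qquad L(\psi h)\leq\psi/h+2|\nabla\psi|+h|L\psi| ,
$$
and both right hand sides are continuous. Let $(Q_s')$ be the semi-group of a closed weighted manifold containing a neighbourhood of the support of $\psi$. It commutes with $L$ and satisfies $|\nabla Q'_sg|\leq e^{Cs}Q'_s|\nabla g|$ for some $C$. So, for small $s$, the smooth function $h_j=Q_s'(\psi h)$ satisfies $|\nabla h_j|\leq3/2$ and $Lh_j\leq3/(2h)$ on the support of $\chi_j$, where it is as close to $h$ as we wish. Put $\ell=\frac12\sum_j\chi_jh_j$. Then
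$$
2|\nabla\ell|\leq\frac32+\sum_j|h_j-h||\nabla\chi_j|,\qquad
2L\ell\leq\frac3{2h}+\frac1{4h}+\sum_j|h_j-h||L\chi_j| .
$$
With each $h_j$ close enough to $h$, we obtain $h/4\leq\ell\leq h$, $|\nabla\ell|\leq1$ and $L\ell\leq1/h\leq1/\ell$. We set $Z:=3/\ell$, and note that $\inf Z>0$.

\smallskip

We have $(Z^2-L)1=Z^2$ and $(Z^2-L)\ell^2=9-2\ell L\ell-2|\nabla\ell|^2\geq5$. By \eqref{eq:comp}, $S^{-1}Z^2\leq1$ and $Z^2S^{-1}1\leq9/5$. These inequalities bound $Z^2S^{-1}$ on $\LL_1(\mu)$ and $\LL_\infty(\mu)$ respectively, and $(i)$ follows by interpolation.

\smallskip

We turn to $(ii)$. Let $Df:=(\nabla f,Zf)$, a section of $TM\oplus\R$, so that $|Df|^2=\Gamma^Z(f)$. With $\nabla^*$ the adjoint of the covariant derivative with respect to $\mu$, Weitzenb\"ock's formula and Leibniz' rule give
\begin{align*}
\nabla(Sf)&=(\nabla^*\nabla+Z^2+\Ric_U)\nabla f+2(Zf)\nabla Z,\\
Z\,Sf&=\Big(-L+Z^2+\frac{LZ}Z\Big)(Zf)+2\nabla Z\cdot\nabla f .
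\end{align*}
In other words $DS=\vec SD$, where $\vec S:=\nabla^*\nabla+\mathcal R$ and $\mathcal R$ is the \emph{symmetric} endomorphism
$$
\mathcal R:=Z^2\,\mathrm{Id}+\begin{pmatrix}\Ric_U&2\nabla Z\\2(\nabla Z)^T&LZ/Z\end{pmatrix}.
$$
Since $|\nabla Z|\leq3\ell^{-2}$ and $LZ/Z=-L\ell/\ell+2|\nabla\ell|^2/\ell^2\geq-\ell^{-2}$, we get $\mathcal R\geq(9-1-6)\ell^{-2}>0$. It follows that $\vec S$ is essentially self-adjoint on smooth compactly supported sections, that it has trivial kernel, and that $|e^{-t\vec S}\omega|\leq Q_t|\omega|$ by the Kato-Simon inequality (see \cite{BMS,guneysu}).

The operator $J:=DS^{-1/2}$ is an isometry from $\LL_2(\mu)$ into the square integrable sections. For $\lambda>0$, the section $J(\lambda+S)^{-1}g$ is square integrable and solves $(\lambda+\vec S)\omega=Jg$ in the sense of distributions. By essential self-adjointness it equals $(\lambda+\vec S)^{-1}Jg$. By the Stone-Weierstrass theorem,
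\begin{equation}\label{eq:inter}
J\varphi(S)=\varphi(\vec S)J
\end{equation}
for every continuous $\varphi$ on $\R_+$ that vanishes at infinity. In particular $De^{-tS}f=e^{-t\vec S}Df$, which gives $(ii)$.

\smallskip

For $(iii)$, let $g$ be a function and $\omega_0$ a section, both square integrable, with $\|g\|_p=\|\omega_0\|_{p'}=1$. On $M\times(0,\infty)$ consider $u=e^{-y\sqrt S}g$ and $\omega=e^{-y\sqrt{\vec S}}\omega_0$, which are smooth by elliptic regularity. Put $\mathcal L=L+\partial_y^2$, $\overline\nabla=(\nabla,\partial_y)$ and
$$
e(u):=|\overline\nabla u|^2+Z^2u^2=\tfrac12\mathcal Lu^2,\qquad
e(\omega):=|\overline\nabla\omega|^2+\omega\cdot\mathcal R\omega=\tfrac12\mathcal L|\omega|^2 .
$$
Since $4\int_0^\infty s\,e^{-2y\sqrt s}\,y\,dy=1$ for $s>0$, we deduce from \eqref{eq:inter} that
\begin{equation}\label{eq:bil}
|\langle Jg,\omega_0\rangle|=4\left|\int_0^\infty\langle Du,\partial_y\omega\rangle\,y\,dy\right|\leq4\iint\sqrt{e(u)e(\omega)}\;y\,d\mu\,dy .
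\end{equation}

Let $q=\min(p,p')$, so that $q-1=1/(p^*-1)$. Rename $u,\omega$ as $\zeta,\eta$, in the order for which the boundary values satisfy $\|\zeta_0\|_{p^*}=\|\eta_0\|_q=1$. The function
$$
F:=e^{-y\sqrt{-L}}\max\left(|\zeta_0|^{p^*-1},|\eta_0|\right)
$$
is smooth and positive, with $\mathcal LF=0$ and $\int F^qd\mu\leq2$ for every $y$. By subordination, domination and Jensen's inequality, $|\eta|\leq F$ and $|\zeta|\leq F^{q-1}$. Hence, for each of the two pairs $(\xi,\gamma)=(\zeta,2-q)$ and $(\xi,\gamma)=(\eta,q-2)$, we have $|\gamma|\leq1$ and $|\xi|^2F^\gamma\leq F^q$. Therefore
\begin{align*}
\mathcal L(|\xi|^2F^\gamma)
&\geq2F^\gamma e(\xi)-4|\gamma|F^{\gamma-1}|\overline\nabla F|\,|\xi|\sqrt{e(\xi)}+\gamma(\gamma-1)|\xi|^2F^{\gamma-2}|\overline\nabla F|^2\\
&\geq F^\gamma e(\xi)-(3\gamma^2+\gamma)|\xi|^2F^{\gamma-2}|\overline\nabla F|^2\\
&\geq F^\gamma e(\xi)-4F^{q-2}|\overline\nabla F|^2 .
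\end{align*}
So the function $B:=|\xi|^2F^\gamma+\frac5{q(q-1)}F^q$ satisfies
$$
\mathcal LB\geq\Psi:=F^\gamma e(\xi)+F^{q-2}|\overline\nabla F|^2,\qquad0\leq B\leq6(p^*-1)F^q,\qquad|\nabla B|\leq C_pF^{q/2}\sqrt\Psi .
$$
For $\chi\in C_c^\infty(M)$ with $0\leq\chi\leq1$, put $m(y)=\int\chi^2B\,d\mu$. Then $0\leq m\leq12(p^*-1)$ and
$$
m''=\int\chi^2\mathcal LB\,d\mu+2\int\chi\nabla\chi\cdot\nabla B\,d\mu\geq\frac12\int\chi^2\Psi\,d\mu-C_p\|\nabla\chi\|_\infty^2 .
$$
For $a,R>0$ we also have
$$
\int_a^{a+2R}\min(y-a,a+2R-y)\,m''(y)\,dy=m(a)-2m(a+R)+m(a+2R)\leq24(p^*-1).
$$
By completeness we can let $\chi\to1$ with $\|\nabla\chi\|_\infty\to0$. Letting afterwards $R\to\infty$ and $a\to0$, we obtain from Fatou's lemma
$$
\iint F^\gamma e(\xi)\,y\,d\mu\,dy\leq48(p^*-1).
$$
The two values of $\gamma$ are opposite, so the Cauchy-Schwarz inequality bounds \eqref{eq:bil} by $192(p^*-1)$. This proves $(iii)$.
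\end{proof}

Next we pass from $Z^2$ to a smaller potential, on which no regularity is required beyond continuity.

\begin{theorem}\label{th:adm}
Let $h$ be admissible and let $V$ be continuous, with $0\leq V\leq h^{-2}$. Let $i,j\in\{1,2,3\}$ and $f\in C_c^\infty(M)$. Then
\begin{equation}\label{eq:adm1}
N_i^V(f)\leq C_p\left(N_j^V(f)+\|f/h\|_p\right).
\end{equation}
If moreover $\inf V>0$, and the positive operator $T:=h^{-1}(V-L)^{-1}h^{-1}$ is bounded on $\LL_p(\mu)$, then
\begin{equation}\label{eq:adm2}
\|f/h\|_p\leq C_p\left(1+\|T\|_{p\to p}\right)N_j^V(f).
\end{equation}
\end{theorem}

\begin{proof}
We may suppose that $\inf V>0$, so that $h$ is bounded. Indeed, for \eqref{eq:adm1} one can replace $V$ and $h^{-2}$ by $V+\lambda$ and $h^{-2}+\lambda$, and then let $\lambda\to0$ using \eqref{eq:shift}. Put $H=V-L$, and let $Z$ and $S$ be given by Proposition \ref{prop:Z}. Note that $V\leq Z^2$.

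We claim that, for $g\in\LL_2(\mu)\cap\LL_p(\mu)$ and $u=S^{-1/2}g$,
\begin{equation}\label{eq:upper}
\|Zu\|_p+\|\nabla u\|_p+\|H^{1/2}u\|_p+\|(-L)^{1/2}u\|_p\leq C_p\|g\|_p .
\end{equation}
The first two terms are covered by Proposition \ref{prop:Z} $(iii)$. For the third one we interpolate, as in \cite{ABA}. By Proposition \ref{prop:Z} $(i)$, the domain of $S$ is contained in that of $H$, and $HS^{-1}=1-(Z^2-V)S^{-1}$ has norm at most $3$ on $\LL_p(\mu)$. By Cowling's theorem on symmetric contraction semi-groups \cite{cowling}, the imaginary powers $H^{\mathrm is}$ and $S^{\mathrm is}$, $s\in\R$, have norm at most $C_pe^{2|s|}$ on $\LL_p(\mu)$. For $k\in\LL_2(\mu)\cap\LL_{p'}(\mu)$ and $\varepsilon>0$, the function
$$
z\mapsto e^{z^2}\int(S^{-z}g)\,(H^ze^{-\varepsilon H}k)\,d\mu
$$
is bounded and continuous on the strip $0\leq\mathrm{Re}\,z\leq1$, holomorphic inside, and at most $C_p\|g\|_p\|k\|_{p'}$ in modulus on the boundary. The same bound holds at $z=1/2$, and letting $\varepsilon\to0$ gives $\|H^{1/2}u\|_p\leq C_p\|g\|_p$. This argument also applies to the constant potentials $\lambda\in(0,\inf V]$. Letting $\lambda\to0$ and using Fatou's lemma, we bound the fourth term, and \eqref{eq:upper} is proved.

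Now set $f^\sharp:=S^{-1/2}Hf$. For $g\in\LL_2(\mu)\cap\LL_{p'}(\mu)$ and $u=S^{-1/2}g$, the number $\langle f^\sharp,g\rangle=\langle Hf,u\rangle$ can be written in three ways:
$$
\langle\nabla f,\nabla u\rangle+\langle Vf,u\rangle
=\langle H^{1/2}f,H^{1/2}u\rangle
=\langle(-L)^{1/2}f,(-L)^{1/2}u\rangle+\langle Vf,u\rangle .
$$
Hence \eqref{eq:upper}, with $p'$ in place of $p$, gives
\begin{equation}\label{eq:lower}
\|f^\sharp\|_p\leq C_pN_j^V(f),\qquad j=1,2,3 .
\end{equation}
Moreover $S^{1/2}f=f^\sharp+S^{-1/2}((Z^2-V)f)$, and $|\langle(Z^2-V)f,u\rangle|\leq\|Zf\|_p\|Zu\|_{p'}$. It follows that
$$
\|S^{1/2}f\|_p\leq C_p\left(N_j^V(f)+\|f/h\|_p\right).
$$
Applying \eqref{eq:upper} to $g=S^{1/2}f$, we obtain \eqref{eq:adm1}.

For \eqref{eq:adm2}, let $f_1:=S^{-1}Hf=S^{-1/2}f^\sharp$. By \eqref{eq:upper} and \eqref{eq:lower}, $\|Zf_1\|_p\leq C_pN_j^V(f)$. The function $f_1$ belongs to the domain of $H$, and $H(f-f_1)=(Z^2-V)f_1$. Thus
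$$
\frac{|f-f_1|}h\leq\frac1hH^{-1}(Z^2|f_1|)\leq12\,T(Z|f_1|),
$$
and so $\|f/h\|_p\leq(\frac13+12\|T\|_{p\to p})\|Zf_1\|_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $\kappa>2\rho_-$, put $V=W^2+\kappa$ and take $r$ from Proposition \ref{prop:r}. The eikonal equation gives $V\leq r^{-2}$. Hence $Lr\leq Vr\leq1/r$ and, by \eqref{eq:ric}, $\Ric_U\geq-V\geq-r^{-2}$. So $r$ is admissible, and we apply Theorem \ref{th:adm} with $h=r$. For $0<\theta<1$,
$$
(V-L)r^\theta\geq(1-\theta)Vr^\theta+\theta(1-\theta)r^{\theta-2}|\nabla r|^2\geq\theta(1-\theta)r^{\theta-2},
$$
where we used the eikonal equation once more. By \eqref{eq:comp}, $T(r^{\theta-1})\leq r^{\theta-1}/(\theta(1-\theta))$. With $\varphi=r^{-1/(pp')}$, the choices $\theta=1/p$ and $\theta=1/p'$ give
$$
T(\varphi^p)\leq pp'\varphi^p,\qquad T(\varphi^{p'})\leq pp'\varphi^{p'}.
$$
As $T$ has a non-negative symmetric kernel, Schur's test yields $\|T\|_{p\to p}\leq pp'$. By \eqref{eq:adm1} and \eqref{eq:adm2}, $N_i^V(f)\leq C_pN_j^V(f)$. We conclude by using \eqref{eq:shift} and letting $\kappa\downarrow2\rho_-$.
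\end{proof}

\begin{remark}
Roberto and Zegarlinski point out the lack of a clean commutation for $\sqrt{\Gamma^W}$. The proof above provides one for a killed semi-group, after a change of weight. If $\Gamma_2^W\geq\rho\Gamma^W$ and $\kappa>2\rho_-$, the weight $Z\geq W$ built from $r$ satisfies Proposition \ref{prop:Z} $(ii)$. It defines the same Sobolev norms as $\sqrt{W^2+\kappa}$, because \eqref{eq:adm2} gives $\|Zf\|_p\leq C_pN_1^{W^2+\kappa}(f)$.
\end{remark}

\bigskip

Without weight, there is always an admissible function controlled by the curvature. Define the curvature radius
$$
\mathfrak r(x):=\sup\left\{s>0:\ \Ric\geq-s^{-2}\text{ on }B(x,s)\right\}.
$$
It is identically infinite when $\Ric\geq0$. Otherwise it is positive and $1$-Lipschitz, and $\Ric\geq-\mathfrak r^{-2}$.

\begin{corollary}\label{cor:all}
Let $M$ be any complete connected Riemannian manifold of dimension $n$, and $U\equiv0$. There is a constant $C$, depending only on $n$ and $p$, such that for all $f\in C_c^\infty(M)$
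\begin{align*}
\|\nabla f\|_p&\leq C\left(\|(-\Delta)^{1/2}f\|_p+\|f/\mathfrak r\|_p\right),\\
\|(-\Delta)^{1/2}f\|_p&\leq C\left(\|\nabla f\|_p+\|f/\mathfrak r\|_p\right).
\end{align*}
\end{corollary}

\begin{proof}
We show that, if $\sigma>0$ is $1$-Lipschitz and $\Ric\geq-K\sigma^{-2}$, then there is an admissible $h\geq\sigma/C(n,K)$. The corollary then follows from \eqref{eq:adm1} with $V=0$, taking $\sigma=\mathfrak r$, or an arbitrarily large constant if $\mathfrak r\equiv\infty$.

Choose a maximal family of disjoint balls $B(x_k,\sigma_k/20)$, where $\sigma_k=\sigma(x_k)$. By maximality the balls $B(x_k,\sigma_k/8)$ cover $M$. On $B(x_k,3\sigma_k/4)$ we have $\Ric\geq-16K\sigma_k^{-2}$. If $x\in B(x_k,\sigma_k/4)$, then $\frac45\sigma(x)\leq\sigma_k\leq\frac43\sigma(x)$ and
$$
B(x_k,\sigma_k/20)\subset B(x,2\sigma(x)/5)\subset B(x_k,3\sigma_k/4).
$$
By the Bishop-Gromov inequality, this happens for at most $C(n,K)$ indices $k$. The construction of Cheeger and Colding \cite[Theorem 6.33]{CC}, which is local, provides smooth functions $0\leq\chi_k\leq1$, equal to $1$ on $B(x_k,\sigma_k/8)$ and supported in $B(x_k,\sigma_k/4)$, with $\sigma_k|\nabla\chi_k|+\sigma_k^2|\Delta\chi_k|\leq C(n,K)$. The locally finite sum $\sum_k\sigma_k\chi_k$ is then comparable to $\sigma$, its gradient is bounded, and its Laplacian is at most a multiple of $1/\sigma$, with constants depending only on $n$ and $K$. A small multiple of it is admissible.
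\end{proof}

We end with a situation in which the multiplicative term can be removed. The assumption is a Hardy inequality in $\LL_2(\mu)$, that is, a $U$-bound in the language of \cite{HZ}. There is no smallness condition on the curvature: the constant $K$ below is arbitrary and does not affect the range of $p$.

\begin{theorem}\label{th:hardy}
Let $\sigma\colon M\to(0,\infty)$ be $1$-Lipschitz, and let $b>0$ and $\kappa\geq0$ be such that
\begin{equation}\label{eq:hardy}
b^2\int\frac{f^2}{\sigma^2}\,d\mu\leq\int|\nabla f|^2d\mu+\kappa\int f^2d\mu,\qquad f\in C_c^\infty(M).
\end{equation}
Suppose that, for some $K>0$, one of the following holds:

\noindent $(i)$ there is an admissible function $h\geq\sigma/K$;

\noindent $(ii)$ $U\equiv0$ and $\Ric\geq-K\sigma^{-2}$.

\noindent Then, whenever $p^*<2+2b$, the quantities
$$
\|\nabla f\|_p+\sqrt\kappa\,\|f\|_p\qquad\text{and}\qquad\|(-L)^{1/2}f\|_p+\sqrt\kappa\,\|f\|_p
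$$
are equivalent on $C_c^\infty(M)$. The constants depend only on $p$, $b$, $K$ and, in case $(ii)$, on $n$.
\end{theorem}

For $\sigma=1+d(o,\cdot)$, Assumption $(ii)$ is the quadratic curvature decay studied by Carron \cite{carron}, after the work of Carron, Coulhon and Hassell \cite{CCH} on Euclidean ends. Carron makes assumptions on the volume of balls and on the connectedness of annuli, and his range is given by a volume growth exponent. Where his theorem applies, that range can be larger than ours. Theorem \ref{th:hardy} asks only for \eqref{eq:hardy}, and it also covers manifolds whose curvature tends to $-\infty$.

\begin{example}
Let $M$ be a Cartan-Hadamard manifold with $n\geq2$, $U\equiv0$ and $d=d(o,\cdot)$. Suppose that, for some $a,A,\beta>0$, the sectional curvature is at most $-a(1+d)^{2\beta}$ and $\Ric\geq-A(1+d)^{2\beta}$. By Hessian comparison, $\Delta d\geq c(1+d)^\beta$ for some $c>0$. The field $X=(1+d)^\beta\nabla d$ thus satisfies $\mathrm{div}X\geq c|X|^2$, and an integration by parts gives $\frac{c^2}4\int(1+d)^{2\beta}f^2d\mu\leq\int|\nabla f|^2d\mu$. Given any $b>0$, the function
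$$
\sigma=\frac{2b}c\Big(1+\frac dR\Big)^{-\beta},\qquad R=\max(1,2b\beta/c),
$$
is $1$-Lipschitz and satisfies \eqref{eq:hardy} with $\kappa=0$, as well as $(ii)$ for some $K$. Hence the norms $\|\nabla f\|_p$ and $\|(-\Delta)^{1/2}f\|_p$ are equivalent for every $1<p<\infty$, although $\Ric\to-\infty$ at infinity.
\end{example}

\begin{proof}[Proof of Theorem \ref{th:hardy}]
By the proof of Corollary \ref{cor:all}, $(ii)$ implies $(i)$ with a constant depending on $n$ and $K$. So assume $(i)$, fix $\lambda>\kappa$ and set
$$
V=2\lambda,\qquad h_1=(h^{-2}+2\lambda)^{-1/2},\qquad\sigma_1=(\sigma^{-2}+\lambda/b^2)^{-1/2}.
$$
Then $h_1$ is admissible, $V\leq h_1^{-2}\leq\max(K^2,2b^2)\sigma_1^{-2}$, the function $\sigma_1$ is $1$-Lipschitz, and
\begin{equation}\label{eq:hardy1}
b^2\|f/\sigma_1\|_2^2\leq\|\nabla f\|_2^2+V\|f\|_2^2 .
\end{equation}
It suffices to bound $\sigma_1^{-1}(V-L)^{-1}\sigma_1^{-1}$ on $\LL_p(\mu)$ in terms of $p$ and $b$. Theorem \ref{th:adm}, applied to $h_1$, then compares $N_1^V$ and $N_3^V$, and we can let $\lambda\downarrow\kappa$. By symmetry of this operator we may suppose that $p\geq2$, so that $\alpha:=p/2-1$ lies in $[0,b)$.

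The following computation is of the kind used for Rellich inequalities in \cite{DH}. Let $\Omega$ be a relatively compact smooth domain, let $g\geq0$ be bounded, and let $u\geq0$ be the bounded solution in $H_0^1(\Omega)$ of $(V-L)u=g/\sigma_1$. Put
$$
w=\sigma_1^{2-p}u^{p-1},\qquad v=\sigma_1^{1-p/2}u^{p/2},\qquad\xi=v\,\frac{\nabla\sigma_1}{\sigma_1},\qquad\alpha_1=\frac\alpha{p-1}\leq\alpha .
$$
Then $v,w\in H_0^1(\Omega)$ and $uw=v^2$. Taking logarithmic derivatives,
$$
\nabla u\cdot\nabla w=\frac4{pp'}(\nabla v+\alpha\xi)\cdot(\nabla v-\alpha_1\xi).
$$
Let $E^2=\|\nabla v\|_2^2+V\|v\|_2^2$. By \eqref{eq:hardy1}, $\|\xi\|_2\leq\|v/\sigma_1\|_2\leq E/b$, and $\|v/\sigma_1\|_2^2=\|u/\sigma_1\|_p^p$. Testing the equation against $w$ and using $pp'\geq4$, we get
\begin{align*}
\int g\Big(\frac u{\sigma_1}\Big)^{p-1}d\mu
&\geq\frac4{pp'}\Big(1-\frac{\alpha-\alpha_1}b-\frac{\alpha\alpha_1}{b^2}\Big)E^2\\
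&=\frac4{pp'}\Big(1-\frac\alpha b\Big)\Big(1+\frac{\alpha_1}b\Big)E^2
\geq\frac{4b(b-\alpha)}{pp'}\,\|u/\sigma_1\|_p^p .
\end{align*}
By H\"older's inequality, $\|u/\sigma_1\|_p\leq\frac{pp'}{4b(b-\alpha)}\|g\|_p$. The required bound follows by monotone convergence as $\Omega$ increases to $M$.
\end{proof}

The endpoint $2+2b$ can be neither increased nor included. To see this, let $n\geq3$ and $b=(n-2)/2$, and endow $M=\R\times\mathbb S^{n-1}$ with the metric $dt^2+\sigma(t)^2g_{\mathbb S^{n-1}}$, where $\sigma(0)=b$ and
$$
\sigma'(t)=\tanh\frac t{1-t^2}\quad\text{for }|t|<1,\qquad\sigma'(t)=\mathrm{sign}(t)\quad\text{for }|t|\geq1 .
$$
This manifold has two Euclidean ends, so its curvature has compact support and $(ii)$ holds. Since $\sigma\geq b$ and $\sigma''\geq1-\sigma'^2$,
$$
-\Delta\sigma^{-b}=b\,\sigma^{-b-2}\left(\sigma\sigma''+b\sigma'^2\right)\geq\frac{b^2}{\sigma^2}\,\sigma^{-b},
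$$
which implies \eqref{eq:hardy} with $\kappa=0$. By \cite{CCH}, the Riesz transform of $M$ is unbounded on $\LL_p(\mu)$ for every $p\geq n=2+2b$.

\begin{thebibliography}{CDLY26}

\bibitem[ABA07]{ABA}
P.~Auscher and B.~Ben~Ali.
\newblock Maximal inequalities and {R}iesz transform estimates on $L^p$ spaces for {S}chr\"odinger operators with nonnegative potentials.
\newblock {\em Ann. Inst. Fourier}, 57(6):1975--2013, 2007.

\bibitem[Bak87]{bakry}
D.~Bakry.
\newblock \'Etude des transformations de {R}iesz dans les vari\'et\'es riemanniennes \`a courbure de {R}icci minor\'ee.
\newblock In {\em S\'eminaire de probabilit\'es, XXI}, volume 1247 of {\em Lecture Notes in Math.}, pages 137--172. Springer, Berlin, 1987.

\bibitem[BE85]{BE}
D.~Bakry and M.~\'Emery.
\newblock Diffusions hypercontractives.
\newblock In {\em S\'eminaire de probabilit\'es, XIX}, volume 1123 of {\em Lecture Notes in Math.}, pages 177--206. Springer, Berlin, 1985.

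\bibitem[BMS02]{BMS}
M.~Braverman, O.~Milatovic, and M.~Shubin.
\newblock Essential self-adjointness of {S}chr\"odinger-type operators on manifolds.
\newblock {\em Russian Math. Surveys}, 57(4):641--692, 2002.

\bibitem[Car17]{carron}
G.~Carron.
\newblock Riesz transform on manifolds with quadratic curvature decay.
\newblock {\em Rev. Mat. Iberoam.}, 33(3):749--788, 2017.

\bibitem[CC96]{CC}
J.~Cheeger and T.~H. Colding.
\newblock Lower bounds on {R}icci curvature and the almost rigidity of warped products.
\newblock {\em Ann. of Math.}, 144(1):189--237, 1996.

\bibitem[CCH06]{CCH}
G.~Carron, T.~Coulhon, and A.~Hassell.
\newblock Riesz transform and $L^p$-cohomology for manifolds with {E}uclidean ends.
\newblock {\em Duke Math. J.}, 133(1):59--93, 2006.

\bibitem[CD13]{CD}
A.~Carbonaro and O.~Dragi\v cevi\'c.
\newblock Bellman function and linear dimension-free estimates in a theorem of {B}akry.
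\newblock {\em J. Funct. Anal.}, 265(7):1085--1104, 2013.

\bibitem[CDLY26]{CDLY}
P.~Chen, X.~T. Duong, J.~Li, and L.~Yan.
\newblock Riesz transforms on complete {R}iemannian manifolds for $p>2$.
\newblock Preprint arXiv:2611.35488.

\bibitem[CIL92]{CIL}
M.~G. Crandall, H.~Ishii, and P.-L. Lions.
\newblock User's guide to viscosity solutions of second order partial differential equations.
\newblock {\em Bull. Amer. Math. Soc.}, 27(1):1--67, 1992.

\bibitem[CMO14]{CMO}
P.~Chen, J.~Magniez, and E.~M. Ouhabaz.
\newblock Riesz transforms on non-compact manifolds.
\newblock Preprint arXiv:1411.0137.

\bibitem[Cow83]{cowling}
M.~G. Cowling.
\newblock Harmonic analysis on semigroups.
\newblock {\em Ann. of Math.}, 117(2):267--283, 1983.

\bibitem[Dev19]{devyver}
B.~Devyver.
\newblock Heat kernel and {R}iesz transform of {S}chr\"odinger operators.
\newblock {\em Ann. Inst. Fourier}, 69(2):457--513, 2019.

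\bibitem[DH98]{DH}
E.~B. Davies and A.~M. Hinz.
\newblock Explicit constants for {R}ellich inequalities in $L_p(\Omega)$.
\newblock {\em Math. Z.}, 227(3):511--523, 1998.

\bibitem[Dzi24]{dziubanski}
J.~Dziuba\'nski.
\newblock On dimension-free and potential-free estimates for {R}iesz transforms associated with {S}chr\"odinger operators.
\newblock Preprint arXiv:2412.19922.

\bibitem[G\"un17]{guneysu}
B.~G\"uneysu.
\newblock {\em Covariant {S}chr\"odinger semigroups on {R}iemannian manifolds}, volume 264 of {\em Operator Theory: Advances and Applications}.
\newblock Birkh\"auser, Cham, 2017.

\bibitem[HZ10]{HZ}
W.~Hebisch and B.~Zegarlinski.
\newblock Coercive inequalities on metric measure spaces.
\newblock {\em J. Funct. Anal.}, 258(3):814--851, 2010.

\bibitem[Li06]{li}
X.-D. Li.
\newblock Riesz transforms for symmetric diffusion operators on complete {R}iemannian manifolds.
\newblock {\em Rev. Mat. Iberoam.}, 22(2):591--648, 2006.

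\bibitem[Lio82]{lions}
P.-L. Lions.
\newblock {\em Generalized solutions of {H}amilton-{J}acobi equations}.
\newblock Pitman, Boston, 1982.

\bibitem[Mey84]{meyer}
P.-A. Meyer.
\newblock Transformations de {R}iesz pour les lois gaussiennes.
\newblock In {\em S\'eminaire de probabilit\'es, XVIII}, volume 1059 of {\em Lecture Notes in Math.}, pages 179--193. Springer, Berlin, 1984.

\bibitem[MS06]{MS}
T.~Miyokawa and I.~Shigekawa.
\newblock On equivalence of $L^p$-norms related to {S}chr\"odinger type operators on {R}iemannian manifolds.
\newblock {\em Probab. Theory Related Fields}, 135:487--519, 2006.

\bibitem[RZ21]{RZ}
C.~Roberto and B.~Zegarlinski.
\newblock Bakry-{E}mery calculus for diffusion with additional multiplicative term.
\newblock arXiv preprint, February 2021.

\bibitem[She95]{shen}
Z.~Shen.
\newblock $L^p$ estimates for {S}chr\"odinger operators with certain potentials.
\newblock {\em Ann. Inst. Fourier}, 45(2):513--546, 1995.

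\end{thebibliography}

\end{document}
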